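# The Price of Induction in Privacy-Optimized Randomized Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlating the noise of randomized response across attributes can greatly strengthen the privacy of a record without changing the accuracy of any attribute. Yamamoto and Shibuya formulated the best such mechanism as a linear program, and proposed a heuristic that adds one attribute at a time while preserving the mechanism already built. Any system that releases a growing record must work in this inductive way. In this study, we ask how close an inductive mechanism can stay to the optimum at every length, and we determine the leading term of its loss. Suppose that the per-attribute privacy levels are bounded and that an explicit variance sum $V_k$, proportional to $k$ for identical attributes, tends to infinity. If attributes keep arriving, the best limit superior of the additive loss divided by $V_k^{1/3}$ is, as an infimum, $(3/2)^{1/3}\zeta=2.676\ldots$, where $-\zeta$ is the largest zero of the Airy function. If all $n$ attributes' parameters are known in advance, the best worst-case loss over lengths $k\le n$ is $((2/9)^{1/3}\zeta+o(1))V_n^{1/3}$. The lower bounds hold for all inductive mechanisms. The upper bounds come from a feedback rule with exact marginals and pure differential privacy.

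**Index Terms:** local differential privacy, randomized response, inductive method, Airy function

## I. Introduction

Personal records often grow after their first release. A panel survey adds questions, and a medical cohort adds test results. Old answers cannot be withdrawn, and a participant may leave at any time. The privacy of the first $k$ answers therefore matters for every $k$.

Independent randomized response [2] at levels $\epsilon_1,\dots,\epsilon_k$ gives the record the level $\sum_i\epsilon_i$. Yamamoto and Shibuya [1] minimized the level of the record over joint mechanisms with the same marginals. Their linear program has exponential size, so they also gave a heuristic that builds the $k$-attribute mechanism from the $(k-1)$-attribute one. They left its optimality unanalyzed.

Their induction step, equation (9) of [1], has an operational meaning: summing out the last output returns exactly the previous mechanism. This is the condition under which a new attribute can be appended to a record that is already public. It suggests a question that does not concern running time at all. *How much privacy is lost by being inductive?*

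We answer this question for arbitrary alphabet sizes and bounded levels $\epsilon_i$. Let $p_i$ be the probability that attribute $i$ is reported truthfully, and let $V_k=\sum_{i\le k}p_i(1-p_i)\epsilon_i^2$. Our contributions, which are asymptotic as this sum grows, are the following.

1. We prove that every infinite inductive family exceeds the optimum by at least $(2.676\ldots-o(1))V_k^{1/3}$ for infinitely many $k$. A family designed for a known length $n$ still loses $(1.416\ldots-o(1))V_n^{1/3}$ at some $k\le n$.
2. We construct inductive families that come arbitrarily close to both constants. Their matrices satisfy all the constraints of the linear program in [1]. The infinite family needs no knowledge of future attributes except the bound on their levels.
3. For identical attributes, we show that the heuristic of [1], like independent perturbation, loses an amount linear in $k$. A rounded version of our infinite family loses $O(k^{1/3})$ and is computable with polynomially many real operations.

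Section II discusses earlier work, and Section III sets up the problem. Section IV states and proves the results. Section V compares the mechanisms, and Section VI concludes.

## II. Related Work

### A. Correlated Randomized Response

The Kronecker product mechanism perturbs attributes independently [3]. Correlated noise on the cube appears in the mean estimation mechanisms of Duchi, Jordan, and Wainwright [4] and Bhowmick et al. [5]. For small $\epsilon$, Bun, Nelson, and Stemmer [6] approximated $k$-fold binary randomized response within total variation $\beta$ by a pure $O(\epsilon\sqrt{k\ln(1/\beta)})$-private mechanism.

Apart from [1], the closest work is FutureRand, by Ohrimenko, Wirth, and Wu [7]. It samples correlated noise in advance and uses it online, obtaining bias $\Omega(\epsilon/\sqrt k)$ from a total budget $\epsilon\le1$. The mechanisms of [4]–[7] are designed for one final length, whereas we compare every prefix with its own optimum. For a different kind of consistency, namely releasing one query at increasing budgets, the Laplace mechanism loses nothing [8].

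### B. Random Walks Near a Barrier

Cube-root laws are known for branching random walks, both with a fixed horizon (Fang and Zeitouni [9]; Faraud, Hu, and Shi [10]) and with an infinite one (Jaffuel [11]). The balance between distance from a barrier and accumulated entropy in Section IV.B is the one found in those works. The Airy function and the associated diffusion come from the study of walks pressed against a wall [12]–[14].

We borrow this picture. In our problem, however, the law of the walk is chosen by the designer, the barrier constrains that law's own likelihood on every path, and every marginal must be exact. We therefore prove the required bounds directly.

## III. Preliminaries

### A. Differential Privacy and Inductive Families

Attribute $i$ has $a_i\ge2$ values and a level $\epsilon_i\in(0,\bar\epsilon]$, where $\bar\epsilon\ge1$ is fixed. Put

$$q_i=\frac1{a_i},\qquad p_i=\frac{e^{\epsilon_i}}{e^{\epsilon_i}+a_i-1},\qquad v_i=p_i(1-p_i)\epsilon_i^2,$$

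$$C_i=p_i\ln\frac{p_i}{q_i}+(1-p_i)\ln\frac{1-p_i}{1-q_i},\qquad \Gamma_k=\sum_{i\le k}C_i,\qquad V_k=\sum_{i\le k}v_i.$$

A distortion matrix $\mathbf P^{(k)}(z\mid x)$ gives the probability of output record $z$ on input record $x$. Its pure local privacy level is

$$\epsilon(\mathbf P^{(k)})=\max_{z,x,x'}\ln\frac{\mathbf P^{(k)}(z\mid x)}{\mathbf P^{(k)}(z\mid x')}.$$

**Definition 1.** A matrix is *feasible* if, for every $x$ and $i$, the output $z_i$ equals $x_i$ with probability $p_i$ and each other value with probability $(1-p_i)/(a_i-1)$. The smallest level of a feasible $k$-attribute matrix is $\mathrm{opt}_k$.

As in [1], $\epsilon_i$ describes the $i$-th output viewed alone. The guarantee against an observer of the whole record is $\epsilon(\mathbf P^{(k)})$.

**Definition 2.** A finite or infinite family $\mathbf P^{(1)},\mathbf P^{(2)},\dots$ of feasible matrices is *inductive* if

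$$\sum_{z_k}\mathbf P^{(k)}(z_{\le k}\mid x_{\le k})=\mathbf P^{(k-1)}(z_{<k}\mid x_{<k}).$$

These are exactly the families that an individual with private memory can run one attribute at a time.

### B. Agreement Patterns

Let $B_i=1$ if $z_i=x_i$, and $B_i=0$ otherwise. Averaging a matrix over all relabelings of each attribute's values preserves feasibility and inductiveness, and does not increase the privacy level. We may therefore assume that the entries depend only on $B$.

A family is then a law $R$ for $B_1,B_2,\dots$, with a uniformly chosen wrong value reported whenever $B_i=0$. Let $P$ and $Q$ be the product laws with success probabilities $p_i$ and $q_i$. An unmarked expectation is under $R$. Define

$$L_k=\ln\frac{R(B_1,\dots,B_k)}{Q(B_1,\dots,B_k)}.$$

The matrix entries are $e^{L_k}/\prod_{i\le k}a_i$. Since $\mathbb E_Qe^{L_k}=1$,

$$\epsilon(\mathbf P^{(k)})=\max L_k-\min L_k\ \ge\ \max L_k. \tag{1}$$

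We call the matrix *monotone* if $L_k$ is nondecreasing in each $B_i$. The linear program of [1] optimizes over monotone feasible matrices.

Put $\xi_k=\epsilon_k(B_k-p_k)$. Then $|\xi_k|\le\bar\epsilon$, $\mathbb E_P\xi_k=0$, $\mathbb E_P\xi_k^2=v_k$, and $\ln(P(B_k)/Q(B_k))=C_k+\xi_k$. With $\rho_k=R(B_k\mid B_{<k})/P(B_k)$, we have

$$L_k-L_{k-1}=C_k+\xi_k+\ln\rho_k. \tag{2}$$

Feasibility says that $\mathbb E\xi_k=0$ for all $k$. Hence

$$\mathbb EL_k=\Gamma_k+H_k,\qquad H_k:=\sum_{i\le k}\mathbb E\ln\rho_i. \tag{3}$$

Each summand is an average relative entropy, so $H_k$ is nonnegative and nondecreasing. In particular, $\mathrm{opt}_k\ge\Gamma_k$.

Below, $K$ denotes a constant that may change from line to line. It depends only on $\bar\epsilon$ and the auxiliary quantities fixed in the argument at hand.

## IV. Methods

We begin with a small instance in which induction has a cost. We then state the general results, prove the lower bounds, and give the construction.

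### A. Three-Attribute Data

Take $a_i=2$ and $e^{\epsilon_i}=3/2$, so that $p_i=3/5$. For three attributes, feasibility implies

$$\sum_BR(B)\,(B_1+B_2+B_3-9/5)=0.$$

The positive coefficients sum to $9/5$ and the negative ones to $-21/5$. Thus $\max R/\min R\ge7/3$. Equality forces $R=7/40$ on patterns with at least two agreements and $R=3/40$ on the others, and this law is feasible.

Its first two coordinates have law $(14,10,10,6)/40$, whose ratio is again $7/3$. However, the feasible law $(2,1,1,1)/5$ has ratio $2$. No inductive family is optimal at both $k=2$ and $k=3$.

### B. $k$-Attribute Data

Let $-\zeta=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 1 (unlimited length).** Suppose that $\epsilon_i\le\bar\epsilon$ for all $i$ and $V_k\to\infty$. Then

$$\inf_{\text{inductive families}}\ \limsup_{k\to\infty}\ \frac{\epsilon(\mathbf P^{(k)})-\mathrm{opt}_k}{V_k^{1/3}}=\Big(\frac32\Big)^{1/3}\zeta.$$

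The infimum can be approached by families whose $k$-th step uses only $\bar\epsilon$ and $(a_i,\epsilon_i)_{i\le k}$.

**Theorem 2 (known length).** Suppose that $\epsilon_i\le\bar\epsilon$ for $i\le n$. Then

$$\inf_{\text{inductive families}}\ \max_{k\le n}\ \big(\epsilon(\mathbf P^{(k)})-\mathrm{opt}_k\big)=\Big(\Big(\frac29\Big)^{1/3}\zeta+o(1)\Big)V_n^{1/3}.$$

For fixed $\bar\epsilon$, the $o(1)$ tends to zero as $V_n\to\infty$, uniformly in the other parameters.

Both theorems remain true with $\Gamma_k$ in place of $\mathrm{opt}_k$. They also remain true if all matrices, including those defining $\mathrm{opt}_k$, must be monotone.

The following picture explains the exponent, but is not used in the proofs. If the level is at most $\Gamma_k+g_k$, then the slack $\Gamma_k+g_k-L_k$ is always nonnegative. By (3), its mean is $d=g_k-H_k$. Holding a random walk above zero at mean height $d$ costs relative entropy about $2\zeta^3/(27d^2)$ per unit of variance, and this cost accumulates in $H_k$. With $t=V_k$, we expect

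$$g(t)\approx d(t)+\frac{2\zeta^3}{27}\int_0^t\frac{ds}{d(s)^2}.$$

The two terms balance when $d$ has order $t^{1/3}$.

### C. Lower Bounds

#### 1) One Induction Step

The first lemma covers every possible conditional law of the next coordinate.

**Lemma 1.** Let $f\in C^3(\mathbb R)$ have bounded $f',f'',f'''$. Let $|\xi|\le\bar\epsilon$, $\mathbb E_P\xi=0$, and $\mathbb E_P\xi^2=v$. Let $\rho$ be a probability density with respect to $P$, and put $D=\mathbb E_P[\rho\ln\rho]$. For $w\ge1$ and $y\in\mathbb R$,

$$\mathbb E_P\Big[\rho\, f\Big(y-\frac{\xi+\ln\rho}{w}\Big)\Big]-f(y)+\Big(1+\frac Kw\Big)D\ \ge\ \frac{v}{2w^2}\big(f''(y)-f'(y)^2\big)-\frac{Kv}{w^3}.$$

*Proof.* Put $h=f(y-\xi/w)-f(y)$. The Gibbs variational inequality and Taylor's formula give

$$\mathbb E_P[\rho h]+D\ge-\ln\mathbb E_Pe^{-h}\ge1-\mathbb E_Pe^{-h}\ge\frac v{2w^2}\big(f''(y)-f'(y)^2\big)-\frac{Kv}{w^3}.$$

It remains to insert $\ell=\ln\rho$. Write

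$$f\big(y-(\xi+\ell)/w\big)-f(y-\xi/w)=-f'(y)\ell/w+r.$$

The linear term has $\rho$-weighted mean $-f'(y)D/w$. If $|\ell|\le1$, then

$$|r|\le K|\ell|(|\xi|+|\ell|)/w^2\le K(\ell^2/w+\xi^2/w^3).$$

If $|\ell|>1$, then $|r|\le K|\ell|/w$. Moreover,

$$\rho\min(\ell^2,|\ell|)\le K(\rho\ln\rho-\rho+1),$$

because the ratio of the two sides stays bounded as $\rho\to0,1,\infty$. Since $\rho\le e$ when $|\ell|\le1$, we obtain $\mathbb E_P[\rho|r|]\le KD/w+Kv/w^3$. ∎

**Lemma 2.** For each $\eta\in(0,1)$, there is an $f$ as in Lemma 1 with $f''(y)-f'(y)^2\ge\zeta-2\eta-y$ for all $y\ge0$.

*Proof.* Let $f_0(y)=-\ln\mathrm{Ai}(y-\zeta+\eta)$ for $y>-\eta$. Airy's equation gives $f_0''-f_0'^2=\zeta-\eta-y$. The standard expansion

$$\mathrm{Ai}'(y)/\mathrm{Ai}(y)=-\sqrt y-1/(4y)+O(y^{-5/2})$$

shows that $f_0'\ge0$ and $0\le f_0''\le\eta$ on some interval $[y_1,\infty)$ with $y_1>0$.

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,y_1]$ and has compact support in $(-\eta,\infty)$. Define $f$ by $f''=\chi f_0''$ and $f=f_0$ on $[0,y_1]$. For $y\ge y_1$, we have $0\le f'\le f_0'$ and $f''\ge f_0''-\eta$, which proves the claim. ∎

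Now suppose that an inductive family has $\epsilon(\mathbf P^{(k)})\le\Gamma_k+g_k$, with $g_0\ge0$. By (1) and (3),

$$X_k:=\Gamma_k+g_k-L_k\ge0,\qquad d_k:=\mathbb EX_k=g_k-H_k\in[0,g_k].$$

Choose numbers $w_k\ge1$ such that

$$g_k\le Kw_k,\qquad |g_k-g_{k-1}|+|w_k-w_{k-1}|\le Kv_k/w_{k-1}^2.$$

With $f$ from Lemma 2, put $\Phi_k=\mathbb Ef(X_k/w_k)$. Since $f$ is Lipschitz, $|\Phi_k|\le K$. By (2), $X_k/w_k$ differs from $(X_{k-1}-\xi_k-\ln\rho_k)/w_{k-1}$ by at most

$$\frac{|g_k-g_{k-1}|}{w_{k-1}}+\frac{X_k|w_k-w_{k-1}|}{w_kw_{k-1}},$$

whose mean is at most $Kv_k/w_{k-1}^3$. Applying Lemma 1 conditionally on $B_{<k}$ and averaging, we obtain

$$\Phi_k-\Phi_{k-1}+\Big(1+\frac K{w_{k-1}}\Big)(H_k-H_{k-1})\ \ge\ \frac{v_k}{2w_{k-1}^2}\Big(\zeta-2\eta-\frac{d_{k-1}}{w_{k-1}}\Big)-\frac{Kv_k}{w_{k-1}^3}. \tag{4}$$

#### 2) Unlimited Length

We claim that every infinite inductive family satisfies

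$$\limsup_{k\to\infty}\frac{\epsilon(\mathbf P^{(k)})-\Gamma_k}{V_k^{1/3}}\ge\omega\zeta,\qquad\omega:=(3/2)^{1/3}. \tag{5}$$

*Proof.* Suppose that the left side is less than $c<\infty$, and put $t_k=1+V_k$. The levels of an inductive family are nondecreasing in $k$, so they are all finite. We can therefore take $g_k=ct_k^{1/3}+c'$ for some constant $c'\ge0$, and $w_k=\omega t_k^{1/3}$.

Let $h=\liminf H_k/t_k^{1/3}\in[0,c]$. Then $\limsup d_k/w_k=(c-h)/\omega$.

Sum (4) over $k\le n$. The left side is $H_n+o(t_n^{1/3})$, because $H_k$ is nondecreasing, $H_n\le g_n$, and $w_k\to\infty$. On the right side,

$$\sum_{k\le n}\frac{v_k}{2w_{k-1}^2}=(\omega+o(1))t_n^{1/3},\qquad\sum_{k\le n}\frac{v_k}{w_{k-1}^3}=O(\ln t_n).$$

Dividing by $t_n^{1/3}$ and taking the limit inferior gives $h\ge\omega(\zeta-2\eta)-(c-h)$. Thus $c\ge\omega(\zeta-2\eta)$ for every $\eta$. ∎

#### 3) Known Length

We claim that every inductive family of length $n$ satisfies

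$$g:=\max_{k\le n}\big(\epsilon(\mathbf P^{(k)})-\Gamma_k\big)\ge\big((2/9)^{1/3}\zeta-o(1)\big)V_n^{1/3}. \tag{6}$$

*Proof.* We may assume $g\le2V_n^{1/3}$. Take $g_k=g$ and

$$w_k^3=\tfrac34\big((1+\eta)V_n-V_k\big). \tag{7}$$

For fixed $\eta$, every $w_k$ has order $V_n^{1/3}$. Multiply (4) by $w_{k-1}^2$ and sum. The terms containing $K$ contribute $O(V_n^{2/3})$. So do those containing $\Phi$, by summation by parts. Since $H_k-H_{k-1}=d_{k-1}-d_k$,

$$\sum_{k\le n}w_{k-1}^2(d_{k-1}-d_k)+\sum_{k\le n}\frac{v_kd_{k-1}}{2w_{k-1}}\ \ge\ \frac{\zeta-2\eta}2V_n-O(V_n^{2/3}).$$

Concavity of $s\mapsto s^{2/3}$ gives $w_{k-1}^2-w_k^2\ge v_k/(2w_{k-1})$. The first sum is therefore at most $w_0^2g-\sum_kv_kd_k/(2w_{k-1})$, and the whole left side is at most

$$w_0^2g+\sum_{k\le n}\frac{v_k(d_{k-1}-d_k)}{2w_{k-1}}\le w_0^2g+\frac{Kg}{w_n}=w_0^2g+O(1).$$

Divide by $w_0^2$, use $\frac12(4/3)^{2/3}=(2/9)^{1/3}$, and take $\eta$ arbitrarily small. ∎

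### D. Inductive Construction

For $\Lambda\ge1$, call a finite or infinite sequence of positive widths $(w_k)_{k\ge0}$ *$\Lambda$-regular* if

$$|w_k^3-w_{k-1}^3|\le\Lambda v_k,\qquad w_j\le\Lambda w_k\quad(j\le k).$$

Put $\tau_k=v_k/w_{k-1}^2$ and $s_k=\sum_{i\le k}\tau_i$. Regularity implies $|w_k-w_{k-1}|\le\Lambda\tau_k$.

**Proposition 3.** For $\eta>0$ and $\Lambda\ge1$, there are $w_*$ and $K$, depending only on $\bar\epsilon,\eta,\Lambda$, with the following property. For every $\Lambda$-regular sequence with all $w_k\ge w_*$, some monotone inductive family satisfies, for all $k$,

$$\epsilon(\mathbf P^{(k)})\le\Gamma_k+\Big(\frac{2\zeta}3+\eta\Big)w_k+\Big(\frac\zeta6+\eta\Big)s_k+2\ln(1+V_k)+K.$$

The rest of this subsection proves the proposition. We first bound $\max L_k$ by a feedback rule, and then bound $\min L_k$ by a small modification. The threshold $w_*$ is chosen last, and no constant $K$ depends on it.

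#### 1) The Feedback Rule

Fix a step and omit its index. We draw $B$ from the tilted law $(1+u\xi)P$. The value $u=-u^\circ$, where $u^\circ=(p-q)/(p(1-p)\epsilon)$, gives $Q$, that is, a uniformly random report. We have

$$e^{-\bar\epsilon}\le u^\circ\le e^{\bar\epsilon},\qquad C\ge\tfrac12e^{-\bar\epsilon}v,\qquad1-u^\circ\xi=e^{-C-\xi}\in[e^{-\bar\epsilon},e^{\bar\epsilon}]. \tag{8}$$

For the first two bounds, let $r(t)=e^t/(e^t+a-1)$ and use $p-q=\int_0^\epsilon r'$, $C=\int_0^\epsilon tr'(t)\,dt$, $r'(\epsilon)=p(1-p)$, and $|(\ln r')'|\le1$. For the last, the two values of $C+\xi$ have opposite signs and differ by $\epsilon$.

The relative entropy $D(u)=\mathbb E_P[(1+u\xi)\ln(1+u\xi)]$ satisfies

$$0\le D(u)\le u^2v,\qquad D(u)\le\tfrac12u^2v+\bar\epsilon|u|^3v. \tag{9}$$

We next choose the shape of the feedback. Let $A$ be $\mathrm{Ai}(y-\zeta)$, normalized in $L^2(0,\infty)$. Integrating $A''=(y-\zeta)A$ against $A$ and against $yA'$ gives $\int yA^2=2\zeta/3$ and $\int A'^2=\zeta/3$.

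Let $\alpha\ge3$ be a large constant, depending only on $\bar\epsilon$, to be fixed below. Approximate $A$ by a nonnegative function in $C_c^\infty(0,\infty)$, in the norm whose square is $\int(\psi'^2+(1+y)\psi^2)$. Add a small multiple of a smooth positive function that equals $y^\alpha$ near $0$ and $e^{-y}$ near $\infty$, and normalize. This yields a smooth $\psi>0$ with

$$\int\psi^2=1,\qquad\int y\psi^2\le\frac{2\zeta}3+\eta,\qquad\int\psi'^2\le\frac\zeta3+\eta.$$

Put $b=\psi'/\psi$. There are $0<y_-\le1/2$ and $y_+>y_-$ such that $b(y)=\alpha/y$ on $(0,y_-]$ and $b(y)=-1$ on $[y_+,\infty)$. Choose $y_0>0$ so small that

$$\frac{\int y\psi^2}{\int_{y_0}^\infty\psi^2}\le\frac{2\zeta}3+2\eta. \tag{10}$$

**Algorithm 1 (feedback rule for the agreement pattern).** Set $X_0=w_0y_0$, and write $y_k=X_k/w_k$. For $k=1,2,\dots$:

1. Put $u_k=\max\{-u_k^\circ,\ m_k-b(y_{k-1})/w_{k-1}\}$, where the deterministic number $m_k$ is chosen so that $\mathbb Eu_k=0$.
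2. Draw $B_k=1$ with probability $p_k+u_kp_k(1-p_k)\epsilon_k$.
3. Set $X_k=X_{k-1}+v_km_k-\xi_k-\ln(1+u_k\xi_k)-e_k$.

Here $e_k=0$ in the basic version. To allow rounding in Section V, we permit $e_k$ to be any function of $B_{\le k}$ with values in $[0,v_k/w_{k-1}^3]$.

The expectation in Step 1 is over the law of $X_{k-1}$. It is a continuous function of $m_k$ running from $-u_k^\circ$ to $\infty$, so a root exists. Any root satisfies

$$\inf b\ \le\ w_{k-1}m_k\ \le\ \mathbb Eb(y_{k-1}). \tag{11}$$

Since $\mathbb E\xi_k=v_k\mathbb Eu_k=0$, every marginal is exact.

#### 2) Stability

Let $\theta_k=w_k/\max_{j\le k}w_j\in[1/\Lambda,1]$ and $F_k(y)=y^{-4}+e^{\theta_ky}$. Write $\mathcal A\varphi=\frac12\varphi''+b\varphi'$.

**Lemma 4.** If $\alpha$ and then $w_*$ are large enough, Algorithm 1 is well defined and $X_k>0$ on every path. Moreover, $|m_k|\le K/w_{k-1}$, $\mathbb EF_k(y_k)\le K$, and

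$$\mathbb E[F_k(y_k)\mid B_{<k}]\le\Big(1-\frac{\tau_k}{4\Lambda}\Big)F_{k-1}(y_{k-1})+K\tau_k. \tag{12}$$

*Proof.* Write $w=w_{k-1}$, $X=X_{k-1}$, $y=X/w$, $J=X_k-X$, and $\hat y=y+J/w$, and omit the other indices $k$. Let $\mathbb E'$ denote expectation given $B_{<k}$. Assume for now that $X>0$ and $|m|\le w^{-3/4}$.

*Increments.* As $b$ is bounded below, $-u^\circ\le u\le1/(2\bar\epsilon)$ for large $w_*$. By (8), there is a $K_0$ depending only on $\bar\epsilon$ such that

$$K_0^{-1}\le1+u\xi\le K_0,\qquad|J|\le K_0,\qquad\mathbb E'J^2\le K_0v.$$

In particular, Step 2 is valid. Also,

$$\mathbb E'J=v(m-u)-D(u)-\mathbb E'e_k\le vb(y)/w. \tag{13}$$

Fix $\delta>0$. If $y\ge\delta$ and $w$ is large, then $u=m-b(y)/w=O(w^{-3/4})$. Hence $\mathbb E'J=vb(y)/w+O(vw^{-3/2})$ and $\mathbb E'J^2=v(1+O(w^{-3/4}))$. Taylor's formula gives

$$|\mathbb E'\varphi(\hat y)-\varphi(y)-\tau\mathcal A\varphi(y)|\le K_\delta\,\tau w^{-1/2}\max_{1\le j\le3}\ \sup_{|t-y|\le K_0/w}|\varphi^{(j)}(t)|. \tag{14}$$

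*The negative power.* We show that

$$\mathbb E'\hat y^{-4}\le(1-4\tau)y^{-4}+K\tau. \tag{15}$$

For $y\ge y_-$, we have $X_k\ge wy_--K_0>0$, and (15) follows from (14). For $y<y_-$ there are two cases. Put $c_0=e^{-2\bar\epsilon}/8$.

If $u=-u^\circ$, then $X\le\alpha/(m+u^\circ)\le K$. By (8), $J=C+vm-e_k\ge c_0v$. Thus $X_k>0$ and $\hat y^{-4}\le(1-v/K)y^{-4}\le(1-4\tau)y^{-4}$.

Otherwise $u=m-\alpha/X>-u^\circ$. Then $X>\alpha/(2e^{\bar\epsilon})\ge2K_0$ for large $\alpha$, so $X_k\ge X/2$. The function $I(t)=C+tv+D(t)$ is the relative entropy of $(1+t\xi)P$ from $Q$. It is convex and vanishes at $-u^\circ$. Using $I(m)\ge C+mv$, we get

$$I(m)-I(u)\ge\frac{m-u}{m+u^\circ}I(m)\ge\frac{c_0\alpha v}X.$$

Since $D(m)+e_k\le2vw^{-3/2}\le v/X$, equation (13) gives

$$\mathbb E'J=I(m)-I(u)-D(m)-\mathbb E'e_k\ge(c_0\alpha-1)v/X.$$

For $|J|\le X/2$, we have $(1+J/X)^{-4}\le1-4J/X+640J^2/X^2$. Take $\alpha$ with $4(c_0\alpha-1)\ge640K_0+1$. Then $\mathbb E'\hat y^{-4}\le(1-v/X^2)y^{-4}$. As $X\le w/2$, this proves (15).

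Finally, $(w_k/w)^4\le(1+\Lambda\tau/w)^4\le1+\tau$, so $\mathbb E'y_k^{-4}\le(1-3\tau)y^{-4}+K\tau$.

*The exponential.* Put $\theta=\theta_{k-1}$, and note that $\theta_ky_k\le\theta\hat y$. For $y\ge y_+$, we have $\mathcal Ae^{\theta y}\le-e^{\theta y}/(2\Lambda)$, and (14) applies. For $y<y_+$, (13) gives $\mathbb E'e^{\theta J/w}\le1+\tau(|b(y)|+K_0)$, where $|b(y)|\le K/y$. In both cases,

$$\mathbb E'e^{\theta_ky_k}\le\Big(1-\frac\tau{4\Lambda}\Big)e^{\theta y}+\tau y^{-4}+K\tau.$$

Adding the two estimates proves (12).

*Closing the induction.* Let $K_1=\max\{F_0(y_0),4\Lambda K\}$, with $K$ from (12). Suppose that $\mathbb EF_{k-1}(y_{k-1})\le K_1$. Since $|b|\le KF_{k-1}$, (11) gives $|m_k|\le K/w\le w^{-3/4}$ for large $w_*$. The argument above therefore applies, and yields $X_k>0$ and $\mathbb EF_k(y_k)\le K_1$. ∎

The basic version is monotone. Indeed, $X_{k-1}+L_{k-1}$ is deterministic by (2) and Step 3. As a function of $X_{k-1}$, the tilt $u_k$ has Lipschitz constant at most $\max\{4e^{2\bar\epsilon}/\alpha,\,K/w_{k-1}^2\}$. This is at most $1/(\bar\epsilon K_0)$ for large $\alpha$ and $w_*$. By (2), $L_k$ is then nondecreasing in $L_{k-1}$ for fixed $B_k$. Also, $u_k\ge-u_k^\circ$ means that the conditional probability of agreement is at least $q_k$, so $L_k$ is nondecreasing in $B_k$. Monotonicity follows by induction.

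#### 3) Mean Slack and Entropy Cost

**Lemma 5.** There is an $S$, depending only on $\bar\epsilon,\eta,\Lambda$, such that for large enough $w_*$,

$$\mathbb Ey_k\le\frac{2\zeta}3+4\eta\quad\text{for all }k,\qquad\mathbb Eb(y_k)^2\le\frac\zeta3+4\eta\quad\text{when }s_k\ge S.$$

*Proof.* Let $Y$ be the diffusion on $(0,\infty)$ with generator $\mathcal A$ and semigroup $T_s$. The function $F(y)=y^{-4}+e^{y/\Lambda}\le F_k(y)$ tends to infinity at both ends. Direct calculation gives $\mathcal AF\le-F/(4\Lambda)+K$. Thus $Y$ does not explode. It has invariant density $\psi^2$ and a positive continuous transition density.

For such a process, this drift inequality implies exponential ergodicity in the following form [15, Theorem 6.1]: for bounded $\varphi$,

$$\Big|T_s\varphi(y)-\int\varphi\psi^2\Big|\le K\|\varphi\|_\infty F(y)e^{-s/K}. \tag{16}$$

We claim that, for fixed $S$ and $\varphi\in C_c^\infty(0,\infty)$,

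$$\mathbb E\varphi(y_k)-\mathbb ET_{s_k-s_j}\varphi(y_j)\longrightarrow0\qquad(w_*\to\infty), \tag{17}$$

uniformly over the attributes, the widths, and $j\le k$ with $s_k-s_j\le S+1$.

By (12), $F_i(y_i)+K(s_k-s_i)$ is a nonnegative supermartingale for $j\le i\le k$. The chain therefore visits the complement of $[\delta,1/\delta]$ during these steps with probability at most

$$\beta(\delta)=\frac{K(S+2)}{\min\{\delta^{-4},e^{1/(\Lambda\delta)}\}}.$$

The same bound holds for $Y$ started from the law of $y_j$.

Replace $b$ by a smooth compactly supported drift on $\mathbb R$ that agrees with $b$ on $[\delta,1/\delta]$, and let $\widetilde T_s$ be its semigroup. The function $h(s,y)=\widetilde T_{s_k-s}\varphi(y)$ has bounded derivatives of every order on $[s_j,s_k]\times\mathbb R$. It satisfies $\partial_sh+\mathcal Ah=0$ for $y\in[\delta,1/\delta]$.

While $y_{i-1}$ lies in this interval, changing the width from $w_{i-1}$ to $w_i$ moves the state by $O(\tau_i/w_{i-1})$. By (14), the increment of $h(s_i,y_i)$ then has conditional mean $O(\tau_iw_*^{-1/2})$. Sum up to the first exit, and couple the two diffusions until their first exit. The difference in (17) is at most $K\beta(\delta)+K_{\delta,S,\varphi}w_*^{-1/2}$ in absolute value. Taking $\delta$ small and then $w_*$ large proves (17).

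Both $y/F(y)$ and $b(y)^2/F(y)$ vanish at the two ends of $(0,\infty)$. By Lemma 4, a fixed smooth compactly supported cutoff $0\le\chi\le1$ changes $\mathbb Ey_k$ and $\mathbb Eb(y_k)^2$ by at most $\eta$, for all $k$. Consider $\varphi=y\chi$ and $\varphi=b^2\chi$. Choose $S$ so that the right side of (16), averaged over any $y_j$, is at most $\eta$ for $s\ge S$. Then choose $w_*$ so that the error in (17) is at most $\eta$ and all $\tau_i\le1$.

If $s_k\ge S$, take $j$ with $s_k-s_j\in[S,S+1]$. Both bounds follow, since $\int b^2\psi^2=\int\psi'^2$.

If $s_k<S$, take $j=0$. Solutions driven by the same Brownian motion do not cross, so $\mathbb E_yY_s$ is nondecreasing in $y$. Its average under $\psi^2$ is $\int y\psi^2$. Hence (10) gives $\mathbb E_{y_0}Y_s\le2\zeta/3+2\eta$, and the first bound follows from (17). ∎

We can now bound $L_k$ on every path. The tilt $u_k$ has mean zero and is a 1-Lipschitz function of $b(y_{k-1})/w_{k-1}$. Therefore

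$$\mathbb Eu_k^2=\mathrm{Var}(u_k)\le\mathbb Eb(y_{k-1})^2/w_{k-1}^2.$$

Also, $|u_k|\le|m_k|+|b(y_{k-1})|/w_{k-1}$, so Lemma 4 gives $\mathbb E|u_k|^3\le K/w_{k-1}^3$. By (9) and Lemma 5,

$$H_k=\sum_{i\le k}\mathbb ED(u_i)\le\Big(\frac\zeta6+2\eta+\frac K{w_*}\Big)s_k+K,$$

where the last term covers the steps with $s_{i-1}<S$.

By (2) and Step 3, the quantity $L_k+X_k+\sum_{i\le k}e_i$ is deterministic, so it equals its mean. Since $X_k>0$ and $0\le\sum_{i\le k}e_i\le s_k/w_*$, equation (3) gives, for large $w_*$,

$$\max L_k\le\Gamma_k+H_k+\mathbb EX_k+\frac{s_k}{w_*}\le\Gamma_k+\Big(\frac{2\zeta}3+4\eta\Big)w_k+\Big(\frac\zeta6+4\eta\Big)s_k+K. \tag{18}$$

#### 4) The Smallest Matrix Entry

Let $\lambda_k=\lambda_*/(1+V_k)^2$, where $\lambda_*>0$ is small and depends only on $\bar\epsilon$. Then $\sum_k\lambda_kv_k\le\lambda_*$. Put

$$p_k'=\frac{p_k-\lambda_kq_k}{1-\lambda_k}.$$

This is the tilt of $p_k$ by $u=\lambda_ku_k^\circ/(1-\lambda_k)$. Its level is

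$$\epsilon_k'=\epsilon_k+\ln\frac{1+u\epsilon_k(1-p_k)}{1-u\epsilon_kp_k}=\epsilon_k(1+O(\lambda_k))\le2\bar\epsilon.$$

Likewise, $v_k'=v_k(1+O(\lambda_k))$ and $C_k'=C_k+uv_k+D(u)=C_k+O(\lambda_kv_k)$. Thus the same widths are $2\Lambda$-regular for the primed parameters, while $\Gamma_k'=\Gamma_k+O(1)$ and $s_k'=s_k+O(1)$.

Run Algorithm 1 privately with the primed parameters. Draw one independent uniform $U\in[0,1]$. If $U\le\lambda_k$, report a fresh uniform value for attribute $k$. Otherwise use the algorithm's agreement bit. The resulting family is inductive, and its probability of agreement is $\lambda_kq_k+(1-\lambda_k)p_k'=p_k$.

Given $U$, the density of the reported pattern with respect to $Q$ is the $Q$-average of $e^{L_k'}$ over the replaced coordinates. Averaging preserves monotonicity and does not increase the maximum. With probability $\lambda_k$, all of the first $k$ coordinates are replaced, so $\min L_k\ge\ln\lambda_k$.

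Now combine (1) with (18) for the primed parameters, using $\eta/4$ in place of $\eta$. This proves Proposition 3. ∎

### E. Proofs of Theorems 1 and 2

#### 1) The Optimum at a Single Length

Fix $\delta\in(0,1)$. Apply Proposition 3 with $\eta=1$, $\Lambda=2\delta^{-3}$, and

$$w_k^3=\delta^{-3}(V_n-V_k)+\delta^3V_n+w_*^3\qquad(k\le n).$$

Here $w_n\le\delta V_n^{1/3}+w_*$. Also, $\tau_k\le3\delta^3(w_{k-1}-w_k)$, so $s_n\le3\delta^3w_0\le4\delta^2V_n^{1/3}+3w_*$. It follows that, for every $n$,

$$\Gamma_n\le\mathrm{opt}_n\le\Gamma_n+16\delta V_n^{1/3}+K_\delta.$$

The same bounds hold for the monotone optimum. Since $\delta$ is arbitrary, it suffices to prove both theorems with $\Gamma_k$ in place of $\mathrm{opt}_k$. The lower bounds are then (5) and (6).

#### 2) Upper Bound for Unlimited Length

Take $w_k^3=\frac32V_k+w_*^3$, which is 2-regular. Then $s_k=(2+o(1))w_k$, and Proposition 3 gives

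$$\epsilon(\mathbf P^{(k)})-\Gamma_k\le(\zeta+3\eta+o(1))\big(\tfrac32V_k\big)^{1/3}.$$

No step refers to a later attribute. As $\eta$ is arbitrary, Theorem 1 follows. ∎

#### 3) Upper Bound for Known Length

Take the widths (7). They are $(1+1/\eta)$-regular, and exceed $w_*$ when $V_n$ is large. We have $\tau_k\le4(w_{k-1}-w_k)$, so $s_k\le4(w_0-w_k)$. For every $k\le n$, Proposition 3 gives

$$\epsilon(\mathbf P^{(k)})-\Gamma_k\le\Big(\frac{2\zeta}3+4\eta\Big)w_0+2\ln(1+V_n)+K.$$

Since $\frac23(3/4)^{1/3}=(2/9)^{1/3}$, Theorem 2 follows. ∎

## V. Examples and Discussion

### A. Privacy Level for the Entire Record

Every matrix produced by the heuristic of [1] has the form $R=\lambda Q+(1-\lambda)R_1$, where $R_1$ is supported on patterns with at most one disagreement. The heuristic always retains the first marginal, so $1-\lambda\ge p_1-q_1$. These patterns have $Q$-probability $(1+\sum_i(a_i-1))/\prod_ia_i$. By (1), its level is at least

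$$\sum_{i\le k}\ln a_i-\ln\Big(1+\sum_{i\le k}(a_i-1)\Big)+\ln(p_1-q_1).$$

For identical attributes, $C<\min\{\ln a,\epsilon\}$. Both the heuristic and the Kronecker product therefore lose an amount linear in $k$.

For example, take $a_i=4$, as in the genome application of [1], and $\epsilon_i=1$. Then $C\approx0.1180$ and $v\approx0.2494$.

| Mechanism | Privacy level as $k\to\infty$ |
|---|---|
| Heuristic of [1] | at least $k\ln4-O(\ln k)$ |
| Kronecker product | $k$ |
| Our infinite family, with small $\eta$ | at most $Ck+1.69\,k^{1/3}$ for all large $k$ |
| Every infinite inductive family | at least $Ck+1.68\,k^{1/3}$ infinitely often |
| Optimum for one length | $Ck+o(k^{1/3})$ |

### B. Computation

The numbers $m_k$ do not depend on the data and can be shared by all individuals. Given these numbers, an individual stores only $X_k$ and $U$, and performs a constant number of operations per attribute.

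Computing $m_k$ requires the law of $X_{k-1}$, which may have exponentially many atoms in the basic version. Consider the infinite family, and suppose that the $v_k$ are bounded below. Use $e_k$ to round $X_k$ down to a multiple of $v_k'/w_{k-1}^3$. Since $X_k=O(k)$ and $w_k^3=O(k)$, there are only $O(k^2)$ states.

The equation for $m_k$ is piecewise linear. Solving it and updating the law take $O(k^2\ln k)$ real operations, counting an evaluation of $\ln$ or $b$ as one operation. The marginals remain exact and the privacy bound is unchanged, because the proofs allow the errors $e_k$. We claim monotonicity only for the unrounded version.

## VI. Conclusion

For bounded per-attribute levels, building a privacy-optimized randomized response one attribute at a time has an unavoidable cost of order $V_k^{1/3}$. We determined the leading constant for both unlimited and known length. The matching mechanism lowers its probability of answering truthfully as its own likelihood approaches a cap, and uses a public offset to keep each marginal exact.

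The results are asymptotic. We have not optimized the additive constants or run experiments, so we make no claim about short records. It remains open whether the infimum in Theorem 1 is attained, what happens when the levels $\epsilon_i$ are unbounded, and how the constants change for marginal mechanisms other than randomized response.
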